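# Tempered Loss Weighting: Federated Learning with the Optimal Error Floor against Both Stragglers and Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning server that faces slow and malicious devices can score the received models on a small dataset of its own. Sageflow (Park, Han, Choi and Moon, 2021) takes this approach. Its convergence bound, however, contains two error terms that depend on the run and on the attack, and it does not say how much server data is needed.

We determine the best possible error floor up to an absolute constant. Let the loss be smooth and $\mu$-strongly convex, and let benign gradients have mean squared error at most $\rho$. Let the server hold $n$ samples, hidden from the devices, whose gradient noise is $\sigma$-sub-Gaussian in each direction. Suppose that a fraction $\alpha\le 1/2$ of the timely replies is benign, and that the adversaries may change in every round. Once $n$ exceeds a polylogarithmic threshold, our scheme converges linearly to the error

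$$O\!\left(\frac{\rho}{\mu}+\frac{\sigma^2\log(1/\alpha)}{\mu n}\right).$$

This floor does not depend, even logarithmically, on the dimension, the condition number, the delays or the number of rounds. In high dimension, a matching lower bound holds for every protocol.

## 1 Introduction

Stragglers and adversaries reinforce each other in federated learning. If the server stops waiting for slow devices, the malicious ones can form a large majority of the replies. Sageflow [1] addresses this by grouping models by staleness, and then filtering and weighting them with public data held at the server.

Consider a $\mu$-strongly convex, $L$-smooth loss $F$ with minimum $F^*$ and initial gap $\Delta_0$. Theorem 1 of [1] states that

$$\mathbb E[F(w_T)-F^*]\le \nu^T\Delta_0+(1-\nu^T)\,\frac{\rho+2\mu G_{\max}+2\mu\Omega_{\max}}{2\eta\mu^2}.\tag{1}$$

Here $\nu=1-\gamma+\gamma(1-\eta\mu)^E$, where $E$ is the number of local steps, $\eta<1/L$ is the local learning rate and $\gamma$ is the server's mixing rate.

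The term $G_{\max}$ measures loss differences along the realized trajectory, and $\Omega_{\max}$ is the weighted excess loss of the adversaries' models. The theorem bounds neither of them. Even when both vanish, the floor in (1) is at least $\kappa\rho/(2\mu)$, where $\kappa=L/\mu$. We ask which floor a server with $n$ samples can actually guarantee.

**Main contributions.**

- We propose *tempered loss weighting* and prove that it converges linearly to the floor $O(\rho/\mu+\sigma^2\log(1/\alpha)/(\mu n))$ (Theorem 1). Devices may be anonymous and may each appear only once. Adversarial replies may be arbitrary and adaptive.
- We prove that no protocol improves this floor by more than a constant factor in high dimension, even against a fixed set of adversaries with known, persistent device identities (Theorem 2).

The main difficulty is that adversaries learn about the server's samples from the models it broadcasts. Using fresh samples at every step avoids this, but divides $n$ by a number of steps that grows with $\kappa$.

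We instead reuse the samples, and draw models from loss-based weights with a *random* loss exponent. Most draws use a small exponent and reveal little. Rare draws with a large exponent remove the bias. One sum over exponents controls the bias, the variance and the leaked information, and this sum telescopes to $O(\log(1/\alpha))$.

**Related works.** The proof of (1) builds on FedAsync [2]. Robust asynchronous training without server data is studied in [3, 4]. The optimal convex rate of [3] requires a benign majority of updates.

Zeno++ [5], FLTrust [6], AFLGuard [7] and Bant [8] tolerate a malicious majority by using server data. Their bounds involve the full error of the server's gradient, whose square has order $d\sigma^2/n$ for isotropic noise in dimension $d$. LiD-FL [9] returns a list of models, with a floor polynomial in $1/\alpha$.

The closest result is that of Liu et al. [10], in the semi-verified model of [11]. They also hide the server's data from the attacker, and their server-data term is dimension-free. In squared gradient error it has order $\sigma^2\log(T/\alpha)/(\alpha n)$ after $T$ rounds, and converting their distance bound into a loss bound costs a factor $\kappa$. We replace $1/\alpha$ by $\log(1/\alpha)$ and remove the other two factors. Their model is synchronous, with i.i.d. workers and sub-exponential gradients, so their device-side term is not directly comparable with ours. Their lower bound of order $1/\alpha$ is for distributions with only bounded covariance.

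Several of our tools come from earlier work:

- Exponential weights and their variational analysis are classical [12]. Sampling from them is the exponential mechanism [13].
- Randomized multilevel debiasing is due to [14, 15]. It was applied to Moreau envelopes in [16] and to changing adversaries in [17].
- Holdout reuse was introduced in [18], and its analysis through mutual information in [19]. Lemma 4 adapts the leave-one-out argument of Feldman and Steinke [20].
- We use proximal local training [21] and epochs with growing sample sizes [22].

The new steps are to debias over the loss exponent and to bound the leakage by the same telescoping sum that bounds the variance.

## 2 Proposed Tempered Loss Weighting for Federated Learning

The goal is to minimize $F(w)=\mathbb E_z f(w;z)$ over $\mathbb R^d$ in $T$ rounds, starting from a model $x_0$. The minimizer is $w^*$. The server holds $n$ i.i.d. samples of $z$, which we call public data as in [1].

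The server knows the parameters $\mu,L,\rho,\sigma,\alpha,\tau$ of the assumptions in Section 3, and contacts at most $K$ devices at a time. We take $1/K\le\alpha\le 1/2$ and write

$$\ell=\log(1/\alpha),\qquad b=C_1\log(\kappa K),\qquad \Lambda=C_2\log(\kappa Kn).$$

The large constants $C_1,C_2$ and the small constant $\theta$ below are absolute, and are fixed in the proof. The letter $C$ denotes other absolute constants.

### 2.1 Deadline Grouping against Stragglers

A *stage* lasts $\tau$ rounds. At its start, the server sends the current model $w$ to the contacted devices. The replies $u_k$ that arrive during the stage form a *group*, and later replies are dropped. An empty group is replaced by $\{w\}$.

A benign device approximately minimizes a local objective $\Phi_w(u)=\mathbb E_z\phi_w(u;z)$. Its form depends on the budget of $E$ local steps.

**Few local steps ($E<2b$).** Set $h=1/L$ and

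$$\phi_w(u;z)=f(w;z)+\langle\nabla f(w;z),u-w\rangle+\frac{\|u-w\|^2}{2h}.$$

The device returns $w-hg$, where $g$ is its stochastic gradient at $w$.

**Many local steps ($E\ge 2b$).** Set $h=\min\{1/\mu,\,E/(2bL)\}$ and

$$\phi_w(u;z)=f(u;z)+\frac{\|u-w\|^2}{2h}.$$

The device starts at $u=w$ and performs $E$ steps $u\leftarrow u-\eta(g+(u-w)/h)$. Here $g$ is its stochastic gradient at $u$, and $\eta=h/(1+hL)$.

In both cases $1/L\le h\le1/\mu$. The effective condition number is

$$\kappa_E=\frac1{\mu h}=\min\{\kappa,\ \max\{1,\,2b\kappa/E\}\}.$$

### 2.2 Tempered Loss Weighting against Adversaries

An *epoch* consists of $N=2^J$ stages, where $N$ is the smallest power of two with $N\ge144\kappa_E$. It starts from a model $w_0=x$ and uses one batch $S=(z_1,\dots,z_m)$ of public samples in all its stages. Define

$$\varepsilon=\frac\rho\mu+\frac{\sigma^2\ell}{\mu m},\qquad \delta=\frac{\theta\ell}{2h\mu\varepsilon},\qquad \lambda_j=\frac{2^j}{N}\quad(0\le j\le J).$$

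At stage $t\in\{0,\dots,N-1\}$, the weights of level $j$ on the group $\{u_{t,k}\}$ are

$$\pi_{t,j}(k)\propto\exp\Big(-\frac{\lambda_j\delta}{m}\sum_{i=1}^m\phi_{w_t}(u_{t,k};z_i)\Big).\tag{2}$$

Thus $\lambda_j\delta$ plays the role of the loss exponent.

After the group closes, the server picks a level $j_t$. It takes $j_t=j$ with probability $2^{-j}$ for $1\le j\le J$, and $j_t=0$ otherwise. It then draws a reply $U^0$ from $\pi_{t,0}$. If $j_t\ge1$, it also draws $U^+$ from $\pi_{t,j_t}$ and $U^-$ from $\pi_{t,j_t-1}$. These draws are independent. The update is

$$v_t=U^0+\mathbf 1\{j_t\ge1\}\,2^{j_t}(U^+-U^-),\qquad w_{t+1}=\tfrac34w_t+\tfrac14v_t.\tag{3}$$

At the end of the epoch, the server forms the loss-weighted average

$$y=\frac1N\sum_{t=0}^{N-1}\sum_k\pi_{t,J}(k)\,u_{t,k}.\tag{4}$$

It evaluates the empirical losses of $x$ and $y$ on a second batch of $m$ samples. The model with the smaller loss is the output $x^+$ of the epoch.

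### 2.3 Overall Scheme

The server runs

$$P=\min\Big\{\Big\lfloor\frac{T}{\tau N}\Big\rfloor,\ \Big\lfloor\frac{n}{8\Lambda^2}\Big\rfloor\Big\}\tag{5}$$

epochs and returns $x_P$. Epoch $i$ maps $x_{i-1}$ to $x_i$, using two previously unused batches of size

$$m_i=\Big\lfloor \frac n{4P}+\frac{2^{i-P}n}{8}\Big\rfloor.$$

These sizes satisfy $\sum_i2m_i\le n$, $m_i\ge\Lambda^2$ and $m_i\ge2^{i-P}n/8$.

## 3 Convergence Analysis

The *history* consists of the models broadcast so far and all earlier device-side variables. The devices follow an arbitrary randomized strategy, defined for every sequence of broadcasts. The assumptions below are required for every such sequence.

Adversaries may know $F$, the algorithm, the history and the current benign replies. They learn about the public samples and the server's random choices only through the broadcasts.

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth.

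**Assumption 2.** Condition on the history and on the set of benign devices that reply in time. Then every stochastic gradient $g$ that such a device computes at a point $u$ satisfies $\mathbb E\|g-\nabla F(u)\|^2\le\rho$.

**Assumption 3.** Each $f(\cdot;z)$ is continuously differentiable. For some $\sigma>0$ and all $w,v\in\mathbb R^d$,

$$\mathbb E\exp\langle\nabla f(w;z)-\nabla F(w),v\rangle\le\exp(\sigma^2\|v\|^2/2).$$

**Assumption 4.** Call a group *good* if at least a fraction $\alpha$ of its members are benign replies. Given the history, each group is good with probability at least $1-10^{-4}/\kappa$.

Assumptions 1 and 2 are those of [1], with the conditioning made explicit. They allow biased gradients, and hence non-IID devices. Assumptions 3 and 4 take the place of the unbounded terms in (1). The individual losses $f(\cdot;z)$ need not be convex.

**Theorem 1.** *Under Assumptions 1–4, the scheme of Section 2 uses at most $T$ rounds and $n$ public samples. With $P$ as in (5), its output satisfies*

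$$\mathbb E[F(x_P)-F^*]\le4^{-P}\,[F(x_0)-F^*]+C\Big(\frac\rho\mu+\frac{\sigma^2\log(1/\alpha)}{\mu n}\Big),$$

*where $C$ is an absolute constant.*

Let $\varepsilon_*$ be the expression in parentheses, and let $\Delta_0=F(x_0)-F^*$. The error is $O(\varepsilon_*)$ as soon as

$$T\ge C\tau\kappa_E\log(2+\Delta_0/\varepsilon_*)\quad\text{and}\quad n\ge C\log^2(\kappa Kn)\log(2+\Delta_0/\varepsilon_*).$$

**Theorem 2.** *Let $d\ge\max\{1/\alpha,\,n\rho/\sigma^2\}$. Consider any protocol, with any number of rounds and unrestricted server access to the $n$ samples. There is an instance satisfying Assumptions 1–4 on which its output $\hat w$ has*

$$\mathbb E[F(\hat w)-F^*]\ge\varepsilon_*/120.$$

*This holds even if the same identifiable devices reply in every round and the set of adversaries is fixed.*

Together, the theorems show that anonymity, changing adversaries and adaptive attacks on the reused data cost only a constant factor in the floor. The proofs are in Sections A and B.

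## 4 Conclusion

The optimal dimension-free error floor under Assumptions 1–4 is $\Theta(\rho/\mu+\sigma^2\log(1/\alpha)/(\mu n))$, once $n$ exceeds a polylogarithmic threshold. Loss-based weighting attains it when the loss exponent is randomized. We leave open whether the same floor is attainable with an optimal number of rounds under an arbitrary, unknown arrival schedule.

## A Proof of Theorem 1

### A.1 Additional Notations for Proof

Fix an epoch and condition on everything before it. Its batch $S$ is then still i.i.d., and $\Lambda^2\le m\le n$. Put

$$\Delta=F(x)-F^*,\qquad a=N\mu h\in[144,288),\qquad \omega=\kappa^2e^{-b}.$$

The definition of $\delta$ gives

$$\delta\le\frac{\theta m}{2h\sigma^2},\qquad\delta h\rho\le\ell,\qquad\frac{\theta\ell}{2\varepsilon}\le\delta\le\frac{\theta\ell\kappa}{2\varepsilon}.\tag{6}$$

We will often use $1/2<\log2\le\ell\le\log K$ and $N<288\kappa$. For weights $\pi$ and numbers $q_k$, write $\pi[q]=\sum_k\pi(k)q_k$.

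**The surrogate loss.** With few local steps, let $H=F$. With many local steps, let $H(w)=\min_u\Phi_w(u)$ be the Moreau envelope of $F$. The envelope is $1/h$-smooth and $\mu/(1+\mu h)$-strongly convex. In both cases the following standard facts hold.

- $H$ is $1/h$-smooth and $\mu/2$-strongly convex, with minimum $H(w^*)=F^*$.
- $\Phi_w$ is $1/h$-strongly convex, with minimizer $p(w)=w-h\nabla H(w)$.
- $F\le\Phi_w$ and $\Phi_w(p(w))\le H(w)$.

Write $p_t=p(w_t)$, $A_t=H(w_t)-F^*$ and $R_t=\|w_t-w^*\|$. The scaled gap of a reply is

$$q_{t,k}=\delta\,[\Phi_{w_t}(u_{t,k})-\Phi_{w_t}(p_t)],\qquad\text{so that}\qquad\|u_{t,k}-p_t\|^2\le 2hq_{t,k}/\delta.\tag{7}$$

**Normalized noise.** Define

$$Z_{i,t,k}=\frac{\delta\,[\phi_{w_t}(u_{t,k};z_i)-\phi_{w_t}(p_t;z_i)]-q_{t,k}}{\sqrt{\theta m\,q_{t,k}}},$$

with $Z_{i,t,k}=0$ if $q_{t,k}=0$.

Apply Assumption 3 and Jensen's inequality along the segment between fixed points $u$ and $u'$. This shows that the centered increments of $f(\cdot;z)$ and of $\phi_w(\cdot;z)$ are sub-Gaussian with variance proxy $\sigma^2\|u-u'\|^2$. Hence, for *fixed* $w_t$ and $u_{t,k}$, (6) and (7) show that the $Z_{i,t,k}$ are i.i.d. over $i$, with $\mathbb Ee^{sZ}\le e^{s^2/2}$ for all real $s$. In particular,

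$$\mathbb EZ=0,\qquad\mathbb EZ^2\le1,\qquad\Pr(Z^2>\Lambda)\le2e^{-\Lambda/2},\qquad\mathbb Ee^{Z^2/4}\le\sqrt2.\tag{8}$$

The weights (2) can be rewritten as

$$\pi_{t,j}(k)\propto e^{-\lambda_j\hat q_{t,k}},\qquad\hat q_{t,k}=q_{t,k}+\sqrt{\theta q_{t,k}}\,X_{t,k},\qquad X_{t,k}=\frac1{\sqrt m}\sum_i\tilde Z_{i,t,k},\tag{9}$$

with $\tilde Z=Z$.

**Two auxiliary runs.** These runs use knowledge of $F$ and serve only the analysis.

- The *repaired run* follows the algorithm, except that a group that is not good is replaced by the single reply $p_t$, which counts as benign.
- The *truncated run* makes the same repair and two further changes. First, it uses $\tilde Z=Z\,\mathbf 1\{Z^2\le\Lambda\}$ in (9). Second, it makes each draw of level $j$ from $\pi_{t,j}$ conditioned on the *allowed set* $\{k:\lambda_jq_{t,k}\le7\Lambda\}$. If that set is empty, the draw returns $p_t$, whose gap is zero.

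Both runs compute $y$ by (4) from their unconditioned weights. Let $\pi'_{t,j}$ be the law of a draw of level $j$. Conditioning on small values of $q$ cannot increase its mean, so $\pi'_{t,j}[q]\le\pi_{t,j}[q]$ in both runs.

In either run, let $q^*_t$ be the average of $q_{t,k}$ over the benign replies, and let

$$W_t=\sum_{j=0}^J\lambda_j\,\pi_{t,j}[q].$$

A bar denotes an expected average over stages. For example, $\bar W=\frac1N\sum_t\mathbb EW_t$.

**Information.** The transcript $Y$ lists the device-side variables, the levels and the drawn indices in chronological order. It determines every $w_t$ and every group. Let $I=I(S;Y)$ be its mutual information with the batch.

Given the earlier entries of $Y$, only the draws depend on $S$. There are at most $3N$ draws, each with at most $K$ outcomes. Hence

$$I\le3N\log K.\tag{10}$$

Let $\mathbb E_0$ denote expectation when $S$ and $Y$ keep their marginal laws but are independent. The Donsker–Varadhan inequality gives, for measurable $\psi\ge0$,

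$$\mathbb E\,\psi(S,Y)\le I+\log\mathbb E_0\,e^{\psi(S,Y)}.\tag{11}$$

**Choice of $\theta$.** Fix $w_t$ and $u_{t,k}$. We have $|\tilde Z|\le|Z|$. For large $C_2$, Cauchy–Schwarz and (8) give $|\mathbb E\tilde Z|\le\sqrt2e^{-\Lambda/4}\le m^{-1/2}$, so $|\mathbb EX_{t,k}|\le1$.

Centering increases the sub-Gaussian norm by at most an absolute factor. For independent centered variables, the squared norm of the sum is at most an absolute constant times the sum of the squared norms [23, Lemma 2.6.8 and Proposition 2.6.1]. So the sub-Gaussian norm of $X_{t,k}$ is bounded by an absolute constant. We fix an absolute $\theta\le2^{-10}$ such that, in both runs,

$$\mathbb E_0\big[e^{\theta X_{t,k}^2}\mid Y\big]\le2.\tag{12}$$

### A.2 Key Lemmas and Proofs

The first lemma bounds the gap of a benign reply.

**Lemma 1.** *In both auxiliary runs, $\mathbb Eq_t^*\le\ell+\theta\ell\omega\,\mathbb EA_t/\varepsilon$.*

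*Proof of Lemma 1.* Condition as in Assumption 2. With few local steps, a benign reply has unscaled gap $\frac h2\|g-\nabla F(w_t)\|^2$, whose mean is at most $h\rho/2$.

With many local steps, $\Phi=\Phi_{w_t}$ is $1/\eta$-smooth. A step from $u$ to $u^+$ with gradient error $e$ therefore satisfies

$$\Phi(u^+)\le\Phi(u)-\frac\eta2\|\nabla\Phi(u)\|^2+\frac\eta2\|e\|^2.$$

By strong convexity, the expected gap after the step is at most $1-\eta/h$ times the previous one, plus $\eta\rho/2$.

The initial gap is $F(w_t)-H(w_t)\le LR_t^2/2\le2\kappa A_t$. Also $(1-\eta/h)^E\le e^{-E/(1+hL)}\le e^{-b}$, because $1+hL\le2hL\le E/b$. So the expected final gap is at most $h\rho/2+2\kappa e^{-b}A_t$.

Average over the benign replies, multiply by $\delta$ and use (6). A repair sets $q_t^*=0$, which preserves the bound. ∎

The next lemma is deterministic. It shows that the sum over all $J+1$ levels carries no factor $J$.

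**Lemma 2.** *Let $M_t=\log\operatorname{avg}_k e^{\theta X_{t,k}^2}$, where the average is over the group. In both auxiliary runs,*

$$W_t\le16(\ell+q_t^*+M_t).$$

*Proof of Lemma 2.* Drop the index $t$. Put $s_k=\theta X_k^2$ and $Q=\ell+q^*+M$, and note that $M\ge0$. From (9),

$$\tfrac12q_k-\tfrac12s_k\le\hat q_k\le\tfrac32q_k+\tfrac12s_k.\tag{13}$$

Let $D(\pi)$ be the KL divergence of $\pi$ from the uniform distribution on the group. For $\lambda\in[0,1]$, let $\pi^\lambda\propto e^{-\lambda\hat q}$ and $\Psi(\lambda)=-\log\operatorname{avg}_ke^{-\lambda\hat q_k}$. The Gibbs variational principle gives, for every $\pi$,

$$\pi[s]\le D(\pi)+M,\qquad\Psi(\lambda)\le\lambda\pi[\hat q]+D(\pi).\tag{14}$$

The second inequality is an equality at $\pi=\pi^\lambda$. Moreover, $\Psi$ is concave, $\Psi(0)=0$ and $\Psi'(\lambda)=\pi^\lambda[\hat q]$.

The uniform distribution on the benign replies has $D\le\ell$. Applying (13) and (14) to it gives

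$$\Psi(1)\le\tfrac32q^*+\tfrac12(\ell+M)+\ell\le\tfrac32Q.$$

Since $\hat q\ge-s/2$, we also have

$$D(\pi^1)=\Psi(1)-\pi^1[\hat q]\le\Psi(1)+\tfrac12\big(D(\pi^1)+M\big).$$

Thus $D(\pi^1)\le4Q$. The function $D(\pi^\lambda)=\Psi(\lambda)-\lambda\Psi'(\lambda)$ has derivative $-\lambda\Psi''(\lambda)\ge0$. Hence (14) gives $\pi^\lambda[s]\le5Q$ for all $\lambda\le1$.

Finally,

$$
\begin{aligned}
W&\overset{(a)}\le2\sum_j\lambda_j\Psi'(\lambda_j)+10Q\\
&\overset{(b)}\le4\sum_j\big[\Psi(\lambda_j)-\Psi(\lambda_j/2)\big]+10Q\\
&=4\big[\Psi(1)-\Psi(\lambda_0/2)\big]+10Q\overset{(c)}\le16Q.
\end{aligned}
$$

Step (a) uses $q\le2\hat q+s$ and $\sum_j\lambda_j\le2$. Step (b) uses concavity. Step (c) uses $\Psi(1)\le\frac32Q$ and $\Psi(\lambda_0/2)\ge(\lambda_0/2)\Psi(1)$, which also follows from concavity. ∎

We now bound the optimization error by $\bar W$, and $\bar W$ by the information.

**Lemma 3.** *If $C_1$ is large enough, then in both auxiliary runs*

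$$\mathbb E[F(y)-F^*]\le\frac{8\Delta}a+\frac{33a\varepsilon}{\theta\ell}\bar W,\tag{15}$$

$$\bar q^*\le\ell+\frac{\ell\omega\Delta}\varepsilon+\frac{\bar W}{32},\qquad\bar W\le32\Big(3\ell+\frac{\ell\omega\Delta}\varepsilon+I\Big).\tag{16}$$

*Proof of Lemma 3.* By (11) and (12), $\mathbb EM_t\le I+\log2$. Lemma 2 therefore gives

$$\mathbb EW_t\le16(2\ell+\mathbb Eq_t^*+I).\tag{17}$$

Let $e_t=v_t-p_t$. Let $\mathbb E_t$ condition on $S$ and on the transcript up to the closing of group $t$. The corrections in (3) telescope in expectation, so $\mathbb E_tv_t$ is the mean of a draw of level $J$. With $r_j=\pi'_{t,j}[\|u-p_t\|^2]$, inequality (7) gives

$$\|\mathbb E_te_t\|^2\le r_J\le\frac{2hW_t}\delta,$$

$$\mathbb E_t\|e_t\|^2\le2r_0+4\sum_{j=1}^J2^j(r_j+r_{j-1})\le12\sum_{j=0}^J2^jr_j\le\frac{24hNW_t}\delta.$$

The update is $w_{t+1}=w_t-\frac h4\nabla H(w_t)+\frac14e_t$. Therefore

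$$
\begin{aligned}
\mathbb E_tR_{t+1}^2&\overset{(a)}\le R_t^2-\frac h4A_t-\frac{h\mu}8R_t^2+\frac12\|\mathbb E_te_t\|R_t+\frac18\mathbb E_t\|e_t\|^2\\
&\overset{(b)}\le R_t^2-\frac h4A_t+\frac{(1+3a)W_t}{\mu\delta}.
\end{aligned}\tag{18}
$$

Step (a) expands the square and uses $\langle\nabla H(w_t),w_t-w^*\rangle\ge A_t+\mu R_t^2/4$ and $\|\nabla H(w_t)\|^2\le2A_t/h$. Step (b) uses Young's inequality and the two bounds on $e_t$.

By induction on $t$, Lemma 1, (10), (17) and (18) show that all the expectations involved are finite. Summing (18) and using $R_0^2\le2\Delta/\mu$ yields

$$\bar A\le\frac{8\Delta}a+\frac{32a\varepsilon}{\theta\ell}\bar W.\tag{19}$$

Each reply satisfies $F(u_{t,k})\le\Phi_{w_t}(u_{t,k})\le H(w_t)+q_{t,k}/\delta$. Convexity of $F$ then gives $\mathbb E[F(y)-F^*]\le\bar A+\bar W/\delta$. Together with (6) and (19), this proves (15).

Take $C_1$ large enough that $1024a\omega\le1$. Lemma 1 and (19) give the first inequality in (16). Substituting it into the average of (17) and rearranging gives the second. ∎

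Conversely, the information is bounded by a small multiple of $\bar W$.

**Lemma 4.** *If $C_2$ is large enough, then $I\le16\theta\bar W+1$ in the truncated run.*

*Proof of Lemma 4.* Let $S_{-i}$ be the batch without $z_i$. Since the samples are independent,

$$I=\sum_iI(z_i;Y,z_1,\dots,z_{i-1})\le\sum_iI(z_i;Y,S_{-i})=\sum_iI(z_i;Y\mid S_{-i}).$$

Expand each term by the chain rule along $Y$. Only the draws contribute. The contribution of a draw is at most the expected KL divergence from its law to any reference law that depends only on $S_{-i}$ and the earlier transcript.

Consider a draw with law $\pi'=\pi'_{t,j}$. If its allowed set is empty, it contributes zero. Otherwise, use the reference law

$$\pi^{(-i)}(k)\propto\pi'(k)\,e^{\zeta_{i,k}},\qquad\zeta_{i,k}=\lambda_j\sqrt{\theta q_{t,k}/m}\;\tilde Z_{i,t,k}.$$

This removes sample $i$ from (9). The allowed set is determined by the earlier transcript, so the reference law is admissible.

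On the allowed set, $\zeta_{i,k}^2\le7\theta\Lambda^2/m\le1$. Hence

$$\mathrm{KL}(\pi'\,\|\,\pi^{(-i)})=\log\pi'[e^{\zeta_i}]-\pi'[\zeta_i]\le\pi'[e^{\zeta_i}-1-\zeta_i]\le\pi'[\zeta_i^2].$$

Put $V_t=\max_k\frac1m\sum_i\tilde Z_{i,t,k}^2$. The sum over $i$ of these divergences is at most $\theta\lambda_j^2V_t\,\pi'_{t,j}[q]$.

The level $j_t$ is independent of $S$ and of the earlier transcript. The expected number of draws of level $j$ in a stage is at most $2\cdot2^{-j}=2/(N\lambda_j)$. Therefore

$$I\le\frac{2\theta}N\sum_t\mathbb E\Big[V_t\sum_j\lambda_j\pi'_{t,j}[q]\Big].$$

The inner sum is at most $W_t$. For large $C_2$, it is also at most $7\Lambda(J+1)\le7\Lambda^2\le7m$. Using $V_t\le4+(V_t-4)_+$, we obtain

$$I\le8\theta\bar W+\frac{14\theta m}N\sum_t\mathbb E(V_t-4)_+.$$

By (8) and $m\ge2\log K$,

$$\mathbb E_0\,e^{m(V_t-4)_+/4}\le1+Ke^{-m}2^{m/2}\le2.$$

So (11) gives $m\,\mathbb E(V_t-4)_+\le4(I+1)$, and thus $I\le8\theta\bar W+56\theta(I+1)$. Since $I$ is finite and $56\theta\le1/2$, the claim follows. ∎

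Lemmas 3 and 4 combine to give a contraction for the actual algorithm.

**Lemma 5.** *An epoch of the actual algorithm satisfies $\mathbb E[F(x^+)-F^*]\le\Delta/4+C\varepsilon$.*

*Proof of Lemma 5.* We first show that one of the auxiliary runs satisfies

$$\mathbb E[F(y)-F^*]\le9\Delta/a+C\varepsilon,\tag{20}$$

and that its output $y$ is within total variation distance $1/16$ of the actual one.

The actual and repaired runs agree unless some group is not good. By Assumption 4, this has probability at most $10^{-4}N/\kappa\le1/32$.

**Case 1: $\omega\Delta>\varepsilon$.** Use the repaired run. By (10) and (16),

$$\varepsilon\bar W/\ell\le32(4+6N\log K)\,\omega\Delta.$$

We have $N<288\kappa$ and $\omega\kappa\log K\le2^{3-C_1}$. For large $C_1$, the second term of (15) is therefore at most $\Delta/a$. This proves (20).

**Case 2: $\omega\Delta\le\varepsilon$.** Use the truncated run. Lemmas 3 and 4 give $\bar W\le32(4\ell+I)$ and $I\le\bar W/64+1$. Solving these inequalities and using (16), we get

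$$\bar W\le384\ell,\qquad I\le8\ell,\qquad\bar q^*\le14\ell.$$

Now (20) follows from (15).

It remains to compare the truncated run with the repaired run. Consider two events in the truncated run.

- Let $\mathcal E_1$ be the event that $Z_{i,t,k}^2>\Lambda$ or $\theta X_{t,k}^2>\Lambda$ for some $i,t,k$. By (8) and (12), its probability under independence is at most $4NKme^{-\Lambda/2}$, which is at most $e^{-\Lambda/4}$ for large $C_2$. Applying (11) to $\psi=\frac\Lambda4\mathbf 1_{\mathcal E_1}$ gives $\Pr(\mathcal E_1)\le36\ell/\Lambda$.
- Let $\mathcal E_2$ be the event that $\lambda_{j_t}q_t^*>\Lambda$ for some $t$. Since $\Pr(j_t\ge j)\le2/(N\lambda_j)$, its conditional probability at stage $t$ is at most $2q_t^*/(N\Lambda)$. So $\Pr(\mathcal E_2)\le28\ell/\Lambda$.

Suppose that neither event occurs at stage $t$, and let $j\le j_t$. Some benign reply has $\lambda_jq\le\Lambda$, and hence $\lambda_j\hat q\le2\Lambda$ by (13). Every reply outside the allowed set has $\lambda_j\hat q\ge3\Lambda$. So $\pi_{t,j}$ puts mass at most $Ke^{-\Lambda}$ outside the allowed set.

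Couple the two runs with the same samples, levels and device randomness for as long as they agree. At a stage as above, no noise term is truncated, so their weights coincide. Each draw can then be coupled to differ with probability at most $Ke^{-\Lambda}$. For large $C_2$, the two outputs therefore differ with probability at most

$$64\ell/\Lambda+3NKe^{-\Lambda}\le1/32.$$

This proves the total variation claim.

**The final comparison.** Since $a\ge144$, in both cases the actual run satisfies

$$\mathbb E\min\{F(y)-F^*,\Delta\}\le\frac{9\Delta}a+\frac\Delta{16}+C\varepsilon\le\frac\Delta8+C\varepsilon.\tag{21}$$

Condition on $y$, which is independent of the second batch. Let $G_1\le G_2$ be the excess losses of $x$ and $y$ in increasing order. If $G_2\le2G_1$, the selected model has excess loss at most $2G_1$.

Otherwise, the two losses differ by at least $G_2/2$, and $\|x-y\|^2\le8G_2/\mu$. By the sub-Gaussian increment bound, the worse model is selected with probability at most $\exp(-m\mu G_2/(64\sigma^2))$. The product of this probability and $G_2$ is at most $24\sigma^2/(\mu m)$.

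In either case,

$$\mathbb E[F(x^+)-F^*\mid y]\le2G_1+\frac{24\sigma^2}{\mu m}.$$

Taking expectations and using (21) proves the lemma. ∎

### A.3 Proof of Theorem 1

The round and sample counts follow from Section 2.3. The error bound is trivial if $P=0$. Otherwise,

$$
\begin{aligned}
\mathbb E[F(x_P)-F^*]&\overset{(a)}\le4^{-P}\Delta_0+C\sum_{i=1}^P4^{i-P}\Big(\frac\rho\mu+\frac{\sigma^2\ell}{\mu m_i}\Big)\\
&\overset{(b)}\le4^{-P}\Delta_0+C\Big(\frac{4\rho}{3\mu}+\frac{16\sigma^2\ell}{\mu n}\Big).
\end{aligned}
$$

Step (a) applies Lemma 5 to each epoch. Step (b) uses $m_i\ge2^{i-P}n/8$ and sums two geometric series. ∎

## B Proof of Theorem 2

Let $f(w;z)=\frac\mu2\|w\|^2-\langle z,w\rangle$ with $z\sim\mathcal N(\beta,\sigma^2I_d)$. Assumptions 1 and 3 hold, and

$$F(\hat w)-F^*=\frac{\|\mu\hat w-\beta\|^2}{2\mu}.$$

In each of the two families below, the devices behave in a way that does not depend on $\beta$. The output is therefore a randomized function of the public samples alone.

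**The term $\rho/\mu$.** Draw $\beta$ uniformly from $\{\pm\sqrt{\rho/d}\}^d$. Every replying device is benign and uses the gradient $\mu w$. Its squared error is $\|\beta\|^2=\rho$, so Assumptions 2 and 4 hold. To make $F$ the average of the local losses, add equally many stragglers that have gradient $\mu w-2\beta$ and never reply.

The best test for the sign of a coordinate of $\beta$ is the sign of its sample mean. Since $\sqrt{\rho/d}\le\sigma/\sqrt n$, this test errs with probability at least $\Pr(\mathcal N(0,1)>1)>0.158$. Each sign error contributes at least $\rho/d$ to $\|\mu\hat w-\beta\|^2$. The average excess loss is therefore at least $\rho/(13\mu)$.

**The term $\sigma^2\ell/(\mu n)$.** Let $K_0=\lfloor1/\alpha\rfloor$, so that $2\le K_0\le K$ and $\log K_0\ge\ell/2$. Choose orthogonal vectors $\beta_1,\dots,\beta_{K_0}$ with squared norm $r^2=\sigma^2\log K_0/(2n)$, and draw $\beta$ uniformly among them.

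There are $K_0$ devices, which always reply in time. Device $k$ follows the protocol with the gradient $\mu w-\beta_k$. The device with $\beta_k=\beta$ is benign and exact, and the others are adversaries. So Assumptions 2 and 4 hold.

Let $\mathbb P_k$ be the law of the experiment when $\beta=\beta_k$. Let $\mathbb P_0$ be its law with the same devices and samples of mean zero. Under $\mathbb P_0$, the likelihood ratio $d\mathbb P_k/d\mathbb P_0$ has second moment $e^{nr^2/\sigma^2}=\sqrt{K_0}$.

Let $\mathcal A_k$ be the event that $\beta_k$ is the candidate nearest to $\mu\hat w$, with ties broken by index. Two applications of Cauchy–Schwarz give

$$\frac1{K_0}\sum_k\mathbb P_k(\mathcal A_k)\le\frac{K_0^{1/4}}{K_0}\sum_k\sqrt{\mathbb P_0(\mathcal A_k)}\le K_0^{-1/4}\le2^{-1/4}.$$

If the nearest candidate is wrong, then $\|\mu\hat w-\beta\|^2\ge r^2/2$. The average excess loss is therefore at least

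$$\frac{(1-2^{-1/4})\,r^2}{4\mu}\ge\frac{\sigma^2\ell}{101\mu n}.$$

The larger of the two lower bounds is at least $\varepsilon_*/114$. Some instance in the corresponding family attains at least the average. ∎

## C Additional Discussions on the Impact of the Deadline $\tau$

If delays are bounded and a portion $r<1$ of the contacted devices is adversarial, Assumption 4 holds with $\alpha=\min\{1-r,1/2\}$ for any deadline covering the delays.

Bounded delays are not necessary. Suppose that each of $K$ contacted devices is, independently, both benign and on time with probability at least $2\alpha$. By Chernoff's bound, a group fails to be good with probability at most $e^{-\alpha K/4}$. Assumption 4 then holds once $K\ge4\alpha^{-1}\log(10^4\kappa)$. The server may thus set $\tau$ at a low quantile of the benign delays, even if their mean is infinite. Halving the share of timely benign replies adds only $\log2$ to $\ell$.

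**Comparison with Sageflow [1].** Theorem 1 removes the factor $\kappa$ from the $\rho$ term of (1), and replaces $G_{\max}$ and $\Omega_{\max}$ by an explicit, optimal term. Its scope differs from that of (1) in three ways.

- It concerns a new scheme, which needs to know the problem parameters. We do not claim the same bound for the original Sageflow rule.
- It adds Assumptions 3 and 4, and requires that the devices not see the server's samples.
- Its round count is proportional to $\tau$. For large $E$, it also carries a factor $\log(\kappa K)$ that the contraction term in (1) does not have.

Optimality is claimed for the floor only. The absolute constants have not been optimized.

## References

[1] J. Park, D.-J. Han, M. Choi, J. Moon. Sageflow: Robust federated learning against both stragglers and adversaries. NeurIPS, 2021.

[2] C. Xie, S. Koyejo, I. Gupta. Asynchronous federated optimization. arXiv:1903.03934.

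[3] T. Dahan, K. Y. Levy. Weight for robustness: A comprehensive approach towards optimal fault-tolerant asynchronous ML. NeurIPS, 2024.

[4] K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada, A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357.

[5] C. Xie, S. Koyejo, I. Gupta. Zeno++: Robust fully asynchronous SGD. ICML, 2020.

[6] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

[7] M. Fang, J. Liu, N. Z. Gong, E. S. Bentley. AFLGuard: Byzantine-robust asynchronous federated learning. ACSAC, 2022.

[8] G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614.

[9] H. Liu, L. Shan, H. Bao, R. You, Y. Yi, J. Lv. LiD-FL: Towards list-decodable federated learning. arXiv:2408.04963.

[10] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

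[11] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[12] O. Catoni. *PAC-Bayesian Supervised Classification.* IMS, 2007.

[13] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[14] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[15] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[16] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[17] R. Dorfman, N. Yehya, K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. ICML, 2024.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout: Preserving validity in adaptive data analysis. *Science*, 2015.

[19] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

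[20] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.

[21] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. MLSys, 2020.

[22] E. Hazan, S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

[23] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
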